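\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\mP}{\mathbb{P}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\Pow}{\mathrm{Pow}}
\newcommand{\Bin}{\mathrm{Bin}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{More Permutations Can Steadily Decrease Power:\\
A Spectral Dichotomy for the Local Power of Kernel Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The power of a Monte Carlo permutation test is saw-toothed in the number $B$ of sampled permutations. The usual remedies are to align $B$ with the level or to randomize the $p$-value. We determine when these remedies make power monotone for MMD, HSIC and energy tests, with fixed kernels and in the large-sample limit under local alternatives. Apart from the rank-one case, power is nondecreasing in $B$ at every level and against every local alternative if and only if the top eigenvalue of the null covariance operator is repeated. If it is simple, then against every nonzero signal orthogonal to the top eigenfunction, and at all sufficiently small levels, power strictly decreases along the entire sequence of aligned budgets, down to the power of the exact test. For kernels of infinite rank we identify the sharp level below which an eventual decrease is possible. We also show that clipping the top eigenvalue restores monotonicity in the limit and keeps finite-sample validity.
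\end{abstract}

\section{Introduction}

Tests based on the maximum mean discrepancy \citep[MMD;][]{gretton2012}, the Hilbert--Schmidt independence criterion \citep[HSIC;][]{gretton2005} and the energy distance \citep{szekely2004} are usually calibrated with $B$ random permutations \citep{dwass1957}. It is natural to treat the exact permutation test as the ideal and each increase in $B$ as a gain in power. \citet{cha2026} showed that power in fact has infinitely many local maxima in $B$, because the rejection threshold is an integer. They recommend an \emph{aligned} budget, meaning $(B+1)\alpha\in\mathbb N$, or a randomized $p$-value. This leaves a basic question. Once rounding has been removed, do more permutations increase the power of the tests that people use?

The classical answers are conditional. \citet{hope1968} and \citet{jockel1986} proved monotonicity along aligned budgets when the statistic has a monotone likelihood ratio, or when exact power is concave in the level. \citet{gaigall2026} also work with shape conditions on the $p$-value distribution. To our knowledge, it has not been determined when kernel statistics satisfy such conditions. For these statistics, \citet{rindt2021} studied how $B$ affects the rejection probability given the data, and \citet{domingo2025} compared aligned budgets by simulation. \citet{koning2024} and \citet{kimkim2026} study the power of subgroups and of non-uniform permutation distributions, whereas we keep uniform sampling throughout.

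Our analysis rests on the shape of the density of a weighted sum of $\chi^2_1$ variables. \citet{mukerjee2013} showed that the distribution function of a finite such sum is log-concave. \citet{gaunt2026} recently gave log-concavity and log-convexity criteria for densities of sums of two gamma variables. We show that, for any number of $\chi^2_1$ summands, the log-density has at most one inflection point, and we bound its location. The proof adapts an idea of \citet{simon2015} and \citet{kwasnicki2020}, who studied bell-shaped functions by factoring them into exponential densities and a completely monotone part.

In this article we answer the question above for limiting power under local alternatives. The answer depends on the multiplicity of one eigenvalue. If the top eigenvalue is repeated, more permutations always help. If it is simple and the rank is at least two, the ordering can be reversed completely: at small levels there is an open set of alternatives against which the first aligned budget beats the second, the second beats the third, and so on, and all of them beat the exact test. For Gaussian kernels of large bandwidth on the real line, this happens at $\alpha=0.05$. The effect is unrelated to discreteness, and randomization does not remove it.

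Section~\ref{sec:setup} describes the tests and their limiting power. Section~\ref{sec:main} states the main results, and Section~\ref{sec:examples} applies them to standard kernels. Section~\ref{sec:takeaways} draws practical conclusions. All proofs are in Appendix~\ref{sec:proofs}.

\section{Monte Carlo permutation tests with kernel statistics}\label{sec:setup}

We first recall the tests, and then introduce the limit in which we compare budgets.

\subsection{Exact, Monte Carlo and randomized tests}

Let $\calX$ be a dataset of size $n$, let $T$ be a statistic, and let $\pi,\pi_1,\pi_2,\dots$ be independent uniform permutations. The exact $p$-value is $q(\calX)=\mP(T(\calX^\pi)\ge T(\calX)\mid\calX)$. Among $T(\calX^{\pi_1}),\dots,T(\calX^{\pi_B})$, let $R_B^{>}$ count the values that exceed $T(\calX)$ and let $R_B^{=}$ count those equal to it. The Monte Carlo $p$-value and its randomized version are
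\[
p_B=\frac{1+R_B^{>}+R_B^{=}}{B+1},
\qquad
p_B^{\mathrm{rand}}=\frac{R_B^{>}+U(1+R_B^{=})}{B+1},
\]
where $U$ is an independent uniform variable on $(0,1)$. Each test rejects when its $p$-value is at most $\alpha\in(0,1)$. We write $\Pow_n(B)$, $\Pow_n^{\mathrm{rand}}(B)$ and $\Pow_n(\infty)$ for the powers of the tests based on $p_B$, $p_B^{\mathrm{rand}}$ and $q$.

\subsection{Quadratic limits}

Let $\lambda_1\ge\lambda_2\ge\cdots>0$ be a summable sequence of length $d\le\infty$. We call $d$ the rank. For a sequence $\mu\in\ell^2$ of the same length and independent standard normal variables $Z_j$, put
\[
Q_\mu=\sum_j\lambda_j(Z_j+\mu_j)^2 .
\]

\begin{assumption}[Quadratic limit]\label{ass}
As $n\to\infty$, $T(\calX)$ converges in distribution to $Q_\mu$, and $\mP(T(\calX^\pi)\le t\mid\calX)\to\mP(Q_0\le t)$ in probability for every $t$.
\end{assumption}

\paragraph{Kernel statistics.}
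Let $\phi$ and $\chi$ be fixed feature maps into separable Hilbert spaces. With bars denoting sample means, set
\begin{equation}\label{eq:T}
S_n=\frac1{\sqrt n}\sum_{i=1}^n\{\phi(X_i)-\bar\phi\}\otimes\{\chi(Y_i)-\bar\chi\},
\qquad T=\|S_n\|^2 ,
\end{equation}
and let permutations act on the $Y_i$. Up to scaling, $T$ is the V-statistic form of HSIC or distance covariance. For a binary label $Y_i$, it is that of the squared MMD or the energy distance.

Under the null, the $X_i$ are i.i.d.\ from $P_X$ and independent of the $Y_i$. The $Y_i$ are either i.i.d.\ from $P_Y$, or fixed labels in a finite set with positive limiting frequencies $P_Y$. We assume that both features have finite second moments and nonzero covariance operators $C_X$ and $C_Y$. Let $(\lambda_j,v_j)$ be the eigenpairs of $C=C_X\otimes C_Y$ with $\lambda_j>0$. The associated eigenfunctions
\[
e_j(x,y)=\lambda_j^{-1/2}\bigl\langle\{\phi(x)-\mE\phi\}\otimes\{\chi(y)-\mE\chi\},v_j\bigr\rangle
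\]
are orthonormal in $L^2(P_X\otimes P_Y)$. Let $h$ be an element of this space with $\int h(x,y)P_X(dx)=0$. A \emph{local alternative with score $h$} is a sequence of laws whose log-likelihood ratio against the null is $n^{-1/2}\sum_ih(X_i,Y_i)-\|h\|^2/2+o_P(1)$ under the null. Its \emph{signal} is $\mu_j=\langle h,e_j\rangle$. Every $\mu\in\ell^2$ is the signal of some score, namely $\sum_j\mu_je_j$.

\paragraph{Limiting power.}
Define $t_u$ by $\mP(Q_0>t_u)=u$, and let $F_\mu(u)=\mP(Q_\mu>t_u)$. Put
\begin{equation}\label{eq:pow}
\rho_B(u)=\mP\bigl(\Bin(B,u)+U\le(B+1)\alpha\bigr),
\qquad
\Pow(B)=\int_0^1\rho_B\,dF_\mu .
\end{equation}
By the law of large numbers, $\Pow(B)$ tends to $\Pow(\infty):=F_\mu(\alpha)$. The next proposition follows from standard arguments.

\begin{proposition}\label{prop:limit}
\begin{enumerate}
\item[(i)] Under a local alternative with signal $\mu$, the statistic \eqref{eq:T} satisfies Assumption~\ref{ass}.
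\item[(ii)] Under Assumption~\ref{ass}, $\Pow_n^{\mathrm{rand}}(B)\to\Pow(B)$ uniformly in $B$ and $\alpha$. The same holds for $\Pow_n(B)$ when $B$ is restricted to aligned budgets and $\infty$.
\end{enumerate}
\end{proposition}

Thus $\Pow(B)$ describes both remedies for the sawtooth at once.

\section{Power monotonicity and the top eigenvalue}\label{sec:main}

If $B$ is aligned, then $\Pow(B+1)=\Pow(B)$ for every alternative (Lemma~\ref{lem:step}). We say that power \emph{rises from $B_0$} if $\Pow(B+1)>\Pow(B)$ for every non-aligned $B\ge B_0$. We say that it \emph{falls from $B_0$} if the reverse strict inequality holds for all these $B$. Consecutive integers cannot both be aligned. Hence rising or falling power is strictly monotone along the aligned budgets $B\ge B_0$. Every aligned budget is at least $1/\alpha-1$, so the choice $B_0=1/\alpha-1$ covers all of them.

\begin{theorem}[Spectral dichotomy]\label{thm:main}
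Let $\mu\ne0$.
\begin{enumerate}
\item[(i)] If $\lambda_1=\lambda_2$, or if $\mu_j=0$ for all $j\ge2$, then power rises from $B=1$ at every level.
\item[(ii)] If $\lambda_1>\lambda_2$ and $\mu_1=0$, there is $\alpha_0=\alpha_0(\lambda,\mu)>0$ such that power falls from $1/\alpha-1$ at every level $\alpha\le\alpha_0$. For each such $\alpha$, the same holds for all signals in an $\ell^2$-neighborhood of $\mu$.
\item[(iii)] If $\lambda_1>\lambda_2$ and $\mu_1\ne0$, there is $\alpha_0=\alpha_0(\lambda,\mu)>0$ such that power rises from $1/\alpha-1$ at every level $\alpha\le\alpha_0$.
\end{enumerate}
In particular, for $d\ge2$, $\Pow(B)$ is nondecreasing in $B$ for all levels and all signals if and only if $\lambda_1=\lambda_2$.
\end{theorem}

\begin{remark}\normalfont
The neighborhood in (ii) depends on $\alpha$, which reconciles (ii) with (iii). At a fixed level, the reversal therefore does not require exact orthogonality. Exact orthogonality is nevertheless common, since symmetry often forces it (Section~\ref{sec:examples}).
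\end{remark}

\paragraph{The mechanism.}
A Monte Carlo test behaves like the exact test run at a random level with mean $\alpha$. This noise costs power where $F_\mu$ is concave and adds power where $F_\mu$ is convex. Moreover, $Q_\mu$ is distributed as $Q_0$ plus an independent nonnegative variable. The curvature of $F_\mu$ is therefore tied to that of $\log f$, where $f$ is the density of $Q_0$. The next theorem describes the latter.

\begin{theorem}[Shape of the null density]\label{thm:shape}
Let $d\ge2$. If $\lambda_1=\lambda_2$, then $f$ is log-concave. If $\lambda_1>\lambda_2$, there is a unique $t^\star\in[0,\infty)$ such that $\log f$ is strictly concave on $(0,t^\star)$ and strictly convex on $(t^\star,\infty)$. Moreover,
\begin{equation}\label{eq:tstar}
t^\star\le3.6\sum_{j\ge2}\eta_j+1.4\,\eta_2,
\qquad\text{where }\ \eta_j=\frac{\lambda_1\lambda_j}{\lambda_1-\lambda_j}.
\end{equation}
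\end{theorem}

\paragraph{A critical level.}
Parts (ii) and (iii) of Theorem~\ref{thm:main} fix the alternative and let the level be small. In practice the level is fixed first. The inflection point then decides exactly whether additional permutations can keep lowering power.

\begin{theorem}[Fixed levels]\label{thm:level}
Let $d=\infty$ and $\lambda_1>\lambda_2$. Then $\alpha^\star:=\mP(Q_0>t^\star)$ lies in $(0,1)$, and the following hold.
\begin{enumerate}
\item[(i)] If $\alpha\ge\alpha^\star$, then for every $\mu\ne0$ power rises from some $B_0$.
\item[(ii)] If $\alpha<\alpha^\star$, there is a nonempty open set of signals for which power falls from some $B_0$. The set can be chosen so that $\Pow(\infty)$ is arbitrarily close to any given $\gamma\in(\alpha,\alpha^\star)$.
\item[(iii)] There is an absolute constant $\delta>0$ with the following property. If $\sum_{j\ge2}\lambda_j\le\delta\lambda_1$, then for every $\alpha\le0.1$ there is a nonempty open set of signals for which power falls from $1/\alpha-1$.
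\end{enumerate}
\end{theorem}

Since $Q_0\ge\lambda_1Z_1^2$, we have $\alpha^\star>0.05$ whenever the bound in \eqref{eq:tstar} is at most $3.84\,\lambda_1$.

The convergence in Proposition~\ref{prop:limit} is uniform in $B$. We can therefore compare infinitely many budgets at a single large sample size.

\begin{corollary}[Large finite samples]\label{cor:finite}
Suppose that Assumption~\ref{ass} holds.
\begin{enumerate}
\item[(i)] If $\lambda_1=\lambda_2$, then $\sup_\alpha\sup_{B\le B'}\{\Pow_n^{\mathrm{rand}}(B)-\Pow_n^{\mathrm{rand}}(B')\}\to0$.
\item[(ii)] Let $1/\alpha$ be an integer and $B_k=k/\alpha-1$. Suppose that power falls from $B_1$, as in Theorem~\ref{thm:main}(ii) or Theorem~\ref{thm:level}(iii). Then for every $K$ and all sufficiently large $n$,
\[
\Pow_n(B_1)>\Pow_n(B_2)>\dots>\Pow_n(B_K)>\sup_{B_K<B\le\infty}\Pow_n(B).
\]
\end{enumerate}
\end{corollary}

With $K=1$, part (ii) says that the smallest budget at which the test can reject is strictly more powerful than every other budget, and than the exact test.

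\paragraph{A design criterion.}
Theorem~\ref{thm:main} also shows how to repair the statistic. Let $(\hat\lambda_j,\hat v_j)$ be the eigenpairs of the empirical operator $\hat C=\hat C_X\otimes\hat C_Y$. This operator is unchanged by permutations, so its eigenpairs are computed once. Define
\[
T^{\flat}=T-\bigl(1-\hat\lambda_2/\hat\lambda_1\bigr)\langle S_n,\hat v_1\rangle^2,
\]
with $T^\flat=0$ if $\hat C=0$. Like any permutation test, the test based on $T^\flat$ is valid in finite samples.

\begin{proposition}[Clipping the top eigenvalue]\label{prop:clip}
Let $d\ge2$. Under a local alternative with signal $\mu$, the statistic $T^\flat$ satisfies Assumption~\ref{ass} with weights $(\lambda_2,\lambda_2,\lambda_3,\dots)$ and the same $\mu$. Hence its limiting power rises from $B=1$ at every level and for every $\mu\ne0$.
\end{proposition}

\section{Concrete examples}\label{sec:examples}

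The first two cases treat local versions of the three kernel experiments of \citet{cha2026}, with fixed bandwidths. The last two concern the level $\alpha=0.05$.

\paragraph{Case 1: Energy distance against a change of scale.}
Let $P_X=N(0,1)$, with distribution function $H$. The energy statistic has feature map $\phi(x)=\1\{0\le\cdot\}-\1\{x\le\cdot\}$ in $L^2(\mathbb R)$. The operator $C_X$ has the strictly positive kernel $H(s\wedge t)\{1-H(s\vee t)\}$. By the Perron--Frobenius--Jentzsch theorem, its top eigenvalue is simple and has a positive eigenfunction $v$, which is even by symmetry. Hence $e_1$ is odd in $x$, being proportional to $\int_0^xv$.

If the group with label $1$ has standard deviation $1+c/\sqrt n$, where $c\ne0$, the score is $c(x^2-1)\1\{y=1\}$. This is even in $x$, so $\mu_1=0$. Also $\mu\ne0$, because the kernel is characteristic. Theorem~\ref{thm:main}(ii) gives a complete reversal at all small levels.

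\paragraph{Case 2: Gaussian kernels and Gaussian data.}
Take the kernel $\exp\{-\|x-x'\|^2/(2\tau^2)\}$ and $P_X=N(0,I_D)$. Define $r\in(0,1)$ by $(1-r)^2/r=\tau^2$. The uncentered integral operator has eigenvalues $(1-r)^Dr^{\nu_1+\dots+\nu_D}$ for $\nu\in\{0,1,\dots\}^D$, and the eigenfunction has the parity of $\nu_i$ in coordinate $i$ \citep[Section~4.3.1]{rasmussen2006}.

Centering affects only the block of functions that are even in every coordinate. It lowers the trace of that block, $(1-r)^D(1-r^2)^{-D}$, by the mean of the kernel, $(1-r)^D(1+r^2)^{-D/2}$. Consequently, if
\[
(1-r^2)^{-D}-(1+r^2)^{-D/2}<r,
\]
then the top eigenvalue of $C_X$ is $(1-r)^Dr$, with multiplicity $D$ and odd eigenfunctions. The inequality holds for $D=1$ and $\tau^2\ge1/2$, and for $D=5$ and $\tau^2\ge8.1$. Both ranges include the population median distance, for which $\tau^2\approx0.91$ and $8.70$ respectively.

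For the MMD test with $D=5$ and $\tau^2\ge8.1$, more permutations therefore always help. Now take HSIC with two such kernels with $D=1$ and $\tau^2\ge1/2$. Let $Y=\varepsilon+c(X^2-1)/\sqrt n$, where $X$ and $\varepsilon$ are independent standard normal variables and $c\neq0$. The top eigenvalue of $C$ is simple, $e_1$ is odd in $x$, and the score $c(x^2-1)y$ is even in $x$. So power falls from $1/\alpha-1$ at all small levels.

\paragraph{Case 3: The Cram\'er--von Mises spectrum.}
For the energy test with uniform data, $\lambda_j=\lambda_1/j^2$. Then $\eta_j=\lambda_1/(j^2-1)$ and $\sum_{j\ge2}\eta_j=3\lambda_1/4$. By \eqref{eq:tstar}, $t^\star<3.17\,\lambda_1$, so $\alpha^\star>\mP(Z_1^2>3.17)>0.07$. At both $\alpha=0.05$ and $\alpha=0.01$, power eventually falls for an open set of signals.

\paragraph{Case 4: A complete reversal at $\alpha=0.05$.}
Consider the Gaussian MMD on $\mathbb R$, where $P_X$ has infinite support and finite variance $\sigma^2$. The rank is infinite, and the trace of $C_X$ is at most $\sigma^2/\tau^2$. The function $(x/\tau)e^{-x^2/(2\tau^2)}$ has unit norm in the kernel's Hilbert space, and its variance is $(1+o(1))\sigma^2/\tau^2$ as $\tau\to\infty$. Hence $\sum_{j\ge2}\lambda_j/\lambda_1\to0$. For every sufficiently large $\tau$, Theorem~\ref{thm:level}(iii) gives an open set of signals with
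\[
\Pow(19)>\Pow(39)>\Pow(59)>\dots>\Pow(\infty).
\]
Also $\alpha^\star\to1$ by \eqref{eq:tstar}. By Theorem~\ref{thm:level}(ii), an eventual decrease can thus occur with exact power close to any value in $(0.05,1)$.

\section{Main takeaways}\label{sec:takeaways}

Our results concern the direction in which local power moves. They do not show that the gain from a small budget is large, and a larger budget still makes the decision more reproducible. We also do not compute the constants $\alpha_0$ and $\delta$. Within these limits, we draw three conclusions.

\begin{itemize}
\item Alignment and randomization remove the effect of rounding, but they do not make the power of a kernel test monotone. Power can approach that of the exact test from above along the whole sequence of aligned budgets.
\item The concavity condition of \citet{jockel1986} can be checked from the null spectrum. For rank at least two, it holds against all local alternatives exactly when the top eigenvalue is repeated.
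\item Clipping one eigenvalue guarantees that more permutations help in the limit. It also lowers the weight of the leading direction, so it need not raise power against every alternative.
\end{itemize}

\appendix
\section{Proofs}\label{sec:proofs}

We begin with lemmas on quadratic forms and on the effect of one extra permutation. We then prove Theorem~\ref{thm:shape}, on which the other two theorems rely. Throughout, $a_j=1/(2\lambda_j)$ and $b_j=a_j-a_1$. Thus $b_1=0$, and $\eta_j=1/(2b_j)$ for $j\ge2$ when $\lambda_1>\lambda_2$. We write $f_\mu$ for the density of $Q_\mu$, extended by zero to $(-\infty,0]$, and put
\[
f=f_0,\qquad \psi=f'/f,\qquad g(t)=e^{a_1t}f(t),\qquad L_\mu=f_\mu/f .
\]

\subsection{Gaussian quadratic forms}

The Laplace transform of $Q_\mu$ is
\begin{equation}\label{eq:laplace}
\Phi_\mu(s)=\prod_j\Bigl(1+\frac s{a_j}\Bigr)^{-1/2}\exp\Bigl(-\frac{\mu_j^2}{2}\,\frac{s}{s+a_j}\Bigr),
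\end{equation}
which is holomorphic off $(-\infty,-a_1]$. The exponential factors give the classical representation
\begin{equation}\label{eq:W}
Q_\mu\overset d=Q_0+W,\qquad f_\mu(t)=\mE f(t-W).
\end{equation}
Here $W$ is independent of $Q_0$. It is a sum of independent exponential variables, with a Poisson$(\mu_j^2/2)$ number of rate $a_j$ for each $j$. In particular, $\mP(W=0)>0$, $\mE W=\sum_j\lambda_j\mu_j^2$ and $\mathrm{Var}\,W=4\sum_j\lambda_j^2\mu_j^2$.

\begin{lemma}\label{lem:reg}
The density $f_\mu$ is positive and real-analytic on $(0,\infty)$. It and each of its derivatives depend continuously on $(\lambda,\mu)\in\ell^1\times\ell^2$, locally uniformly on $(0,\infty)$, where finite sequences are padded with zeros. If $d=\infty$, then $f$ is smooth on $\mathbb R$ with bounded derivatives.
\end{lemma}

\begin{proof}
Let $s=-x+iy$ with $|y|\ge x\ge0$, and let $a>0$. Then
\[
|1+s/a|^2\ge1-2x/a+2x^2/a^2\ge\max\{1/2,e^{-2x/a}\},
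\qquad |s/(s+a)|\le\sqrt2 .
\]
Hence, for every $j_0$,
\begin{equation}\label{eq:growth}
|\Phi_\mu(s)|\le2^{j_0/4}\exp\Bigl(\|\mu\|^2+x\sum_{j>j_0}\lambda_j\Bigr).
\end{equation}
Let $\Gamma$ consist of the rays $\arg s=\pm3\pi/4$, oriented upwards. Apply Laplace inversion to $\Phi_\mu(s)/s^2$, which is the transform of $\mE(t-Q_\mu)_+$. Choose $j_0$ with $\sum_{j>j_0}\lambda_j<t$. By \eqref{eq:growth}, the vertical contour can be moved to $\Gamma$, indented to the right of $0$. Differentiating twice in $t$ gives
\begin{equation}\label{eq:hankel}
f_\mu(t)=\frac1{2\pi i}\int_\Gamma e^{st}\Phi_\mu(s)\,ds .
\end{equation}
By \eqref{eq:growth}, the integral converges locally uniformly on $\{|\mathrm{Im}\,t|<\mathrm{Re}\,t\}$, which proves analyticity. The same bound and dominated convergence give continuity in the parameters.

The density of $\lambda_1Z_1^2$ is positive and decreasing, and $\mP(\sum_{j\ge2}\lambda_jZ_j^2<t)>0$ for all $t>0$. So $f>0$, and $f_\mu\ge\mP(W=0)f>0$. If $d=\infty$, then $|\Phi_0(iy)|$ decays faster than any power of $|y|$, which gives the last claim.
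\end{proof}

It follows that $F_\mu$ is smooth on $(0,1)$, with
\begin{equation}\label{eq:roc}
F_\mu'(u)=L_\mu(t_u),\qquad F_\mu''(u)=-L_\mu'(t_u)/f(t_u).
\end{equation}
The leading tail behavior of $Q_\mu$ is classical \citep{zolotarev1961,beran1975}. The sign of $L_\mu'$ is decided by the next term.

\begin{lemma}\label{lem:tail}
Let $\lambda_1>\lambda_2$ and $\mu_1=0$, and put $m_\mu=\sum_{j\ge2}\eta_j(1+\mu_j^2a_j/b_j)$. As $t\to\infty$,
\[
\frac{f_\mu'(t)}{f_\mu(t)}=-a_1-\frac1{2t}-\frac{m_\mu}{2t^2}+O(t^{-3}).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:laplace}, the function $g_\mu(t)=e^{a_1t}f_\mu(t)$ has Laplace transform $c\,z^{-1/2}\tilde\Phi(z)$ for some $c>0$. Here $\tilde\Phi$ is the transform of $\sum_{j\ge2}\eta_j(Z_j+\mu_j\sqrt{a_j/b_j})^2$, whose mean is $m_\mu$. As in \eqref{eq:hankel},
\[
g_\mu(t)=\frac c{2\pi i}\int_\Gamma e^{zt}z^{-1/2}\tilde\Phi(z)\,dz,
\]
and $g_\mu'$ is given by the same integral with $z^{1/2}$ in place of $z^{-1/2}$. Analyticity at $0$ and \eqref{eq:growth} give $\tilde\Phi(z)=1-m_\mu z+O(|z|^2e^{|z|})$ on $\Gamma$. Hankel's formula for the reciprocal gamma function now yields
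\begin{align*}
g_\mu(t)&=\frac c{\sqrt\pi}\Bigl\{t^{-1/2}+\frac{m_\mu}2t^{-3/2}+O(t^{-5/2})\Bigr\},\\
g_\mu'(t)&=-\frac c{\sqrt\pi}\Bigl\{\frac12t^{-3/2}+\frac{3m_\mu}4t^{-5/2}+O(t^{-7/2})\Bigr\}.
\end{align*}
Taking the ratio proves the lemma.
\end{proof}

\subsection{The effect of one more permutation}

In this subsection, $F$ is any continuous distribution function on $[0,1]$ with $F(0)=0$ that is twice continuously differentiable on $(0,1)$, and $\Pow(B)=\int\rho_B\,dF$. Put
\[
k=\lceil(B+1)\alpha\rceil,\qquad
\omega_B(u)=\binom{B+2}ku^k(1-u)^{B+2-k},\qquad
J_B(F)=\int_0^1\omega_B'\,dF .
\]
The function $\omega_B$ vanishes at $0$ and $1$, and it is unimodal with mode $u_B=k/(B+2)$. If $B\ge1/\alpha-1$, then $k\le2(B+1)\alpha$, so $u_B\le2\alpha$.

\begin{lemma}\label{lem:step}
We have $\Pow(B+1)-\Pow(B)=\kappa_BJ_B(F)/(B+2)$, where $\kappa_B=0$ if $B$ is aligned and $\kappa_B>0$ otherwise.
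\end{lemma}

\begin{proof}
Let $N=B+1$, $\theta=N\alpha-k+1\in(0,1]$ and $\beta_{i,N}(u)=\mP(\Bin(N,u)=i)$. Then $\rho_B=\sum_{i\le k-2}\beta_{i,N-1}+\theta\beta_{k-1,N-1}$. The identity $N\beta_{i,N-1}=(N-i)\beta_{i,N}+(i+1)\beta_{i+1,N}$ turns this into
\[
\rho_B=\sum_{i\le k-2}\beta_{i,N}+\frac{(N-k+1)\theta+k-1}N\,\beta_{k-1,N}+\frac{k\theta}N\,\beta_{k,N}.
\]
On the other hand,
\[
\rho_{B+1}=\sum_{i\le k-2}\beta_{i,N}+\min\{1,\theta+\alpha\}\beta_{k-1,N}+(\theta+\alpha-1)_+\beta_{k,N}.
\]
In each expression the last two coefficients sum to $\theta+\alpha$. Therefore
\[
\rho_{B+1}-\rho_B=\kappa_B(\beta_{k-1,N}-\beta_{k,N})=\kappa_B\,\omega_B'/(N+1).
\]
Here $\kappa_B=k\theta/N$ if $\theta+\alpha\le1$, and $\kappa_B=(N-k+1)(1-\theta)/N$ otherwise. This vanishes exactly when $\theta=1$, that is, when $B$ is aligned.
\end{proof}

\begin{lemma}\label{lem:sign}
Let $\sigma\in\{-1,1\}$ and $\epsilon\in(0,1)$.
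\begin{enumerate}
\item[(a)] If $\sigma F''>0$ on $(0,\epsilon]$ and $u_B\le x<y\le\min\{\epsilon,1/2\}$, then
\[
-\sigma J_B(F)\ge\omega_B(y)\,|F'(y)-F'(x)|-\frac{(B+2)\{1+F'(\epsilon)\}}{\epsilon(1-\epsilon)}\,\omega_B(\epsilon).
\]
\item[(b)] If $\sigma F''>0$ on $(0,\epsilon]$, there is $\alpha_0\in(0,\epsilon)$ such that $\sigma J_B(F)<0$ whenever $\alpha\le\alpha_0$ and $B\ge1/\alpha-1$.
\item[(c)] Suppose that $\sigma F''\ge c>0$ and $F'\le c'$ on a compact interval $I\subset(0,1)$ with $\alpha$ in its interior. Then $\sigma J_B(F)<0$ for all $B\ge B_0$, where $B_0$ depends only on $(\alpha,I,c,c')$.
\item[(d)] Suppose that $F''(\alpha)>0$ and that $J_B(F)<0$ for all $B\ge1/\alpha-1$. If $F_i\to F$ pointwise, and the first two derivatives converge uniformly near $\alpha$, then $F_i$ has both properties for all large $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Since $\int\omega_B'=0$, we have $J_B(F)=\int_0^1\omega_B'(u)\{F'(u)-F'(\epsilon)\}\,du$. Near $0$, $F'$ is monotone and integrable, so $uF'(u)\to0$. Integration by parts then shows that the integral over $(0,\epsilon)$ equals $-\int_0^\epsilon\omega_BF''$. As $\omega_B$ decreases on $[x,y]$, we have $\sigma\int_0^\epsilon\omega_BF''\ge\omega_B(y)|F'(y)-F'(x)|$.

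The integral over $(\epsilon,1)$ is at most $\{1+F'(\epsilon)\}\sup_{[\epsilon,1]}|\omega_B'|$ in absolute value. Finally, $|\omega_B'(u)|\le(B+2)\omega_B(u)/\{u(1-u)\}$. This bound decreases beyond $(k-1)/B$, and $(k-1)/B\le u_B$ because $u_B\le1/2$.

(b) Suppose that $u_B\le\epsilon/4$. On $[\epsilon/2,\epsilon]$,
\[
(\log\omega_B)'(u)=\frac{(B+2)(u_B-u)}{u(1-u)}\le-\frac{B+2}2 .
\]
So $\omega_B(\epsilon)\le e^{-(B+2)\epsilon/4}\omega_B(\epsilon/2)$. Apply (a) with $x=\epsilon/4$ and $y=\epsilon/2$. It gives $\sigma J_B(F)<0$ once $B+1\ge N_0$, where $N_0$ depends only on $F$ and $\epsilon$. Take $\alpha_0=\min\{\epsilon/8,1/N_0\}$.

(c) Integration by parts on $I$ gives
\[
\sigma J_B(F)\le-c\int_I\omega_B+2c'\sup_{I^c}\omega_B+\sup_{I^c}|\omega_B'| .
\]
The function $(B+3)\omega_B$ is a beta density that concentrates at $\alpha$, so $\int_I\omega_B\sim1/B$. Both suprema are exponentially small in $B$, by Hoeffding's inequality for the binomial distribution.

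(d) Part (c) gives a single $B_0$ that works for all large $i$. For each of the finitely many $B<B_0$, we have $J_B(F_i)\to J_B(F)$ by weak convergence.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:shape}}

Call a smooth positive function $p$ on $(0,\infty)$ \emph{concave--convex} if, for some $t_0\in[0,\infty]$, we have $(\log p)''\le0$ on $(0,t_0)$ and $(\log p)''\ge0$ on $(t_0,\infty)$.

\paragraph{Step 1: Convolution with an exponential density preserves this property.}
We use a sign argument in the style of \citet{glaser1980}. Multiplication by $e^{at}$ does not change $(\log p)''$. It therefore suffices to show that $P(t)=\int_0^tp$ is concave--convex whenever $p$ is concave--convex and integrable at $0$. Put $A=Pp'/p-p$. Then
\[
(\log P)''=pA/P^2,\qquad A'=P\,(\log p)'' .
\]
Thus $A$ is nonincreasing on $(0,t_0)$ and nondecreasing afterwards. Suppose that $A(t)>0$ for some $t<t_0$. Then $\log P$ is convex on $(0,t)$, which is impossible because $\log P(0+)=-\infty$. Hence $A$ is first nonpositive and then nonnegative, as required.

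\paragraph{Step 2: The density $f$ is concave--convex.}
First let $d<\infty$, and put $r=\lfloor(d-1)/2\rfloor$. Write
\[
\Phi_0(s)=M(s)\prod_{i=1}^r(1+s/a_{2i})^{-1},
\qquad M(s)=\prod_{j=1}^d(1+s/a_j)^{-c_j},
\]
where $c_j=-1/2$ for $j\in\{2,4,\dots,2r\}$ and $c_j=1/2$ otherwise. All partial sums of the $c_j$ lie in $[0,1]$, and their total is positive. For $\mathrm{Im}\,s>0$, the angles $\arg(s+a_j)\in(0,\pi)$ are nonincreasing in $j$. Summation by parts gives $0\le\sum_jc_j\arg(s+a_j)<\pi$, so $\mathrm{Im}\,M(s)\le0$.

We use the following characterization of Stieltjes functions \citep[Corollary~7.4]{schilling2012}. Suppose that a function is positive on $(0,\infty)$, has a limit at $0+$, is holomorphic off $(-\infty,0]$, and has nonpositive imaginary part in the upper half-plane. Then it equals $c+\int_{[0,\infty)}(s+x)^{-1}\nu(dx)$ for some $c\ge0$ and some measure $\nu\ge0$.

This applies to $M$, with $c=M(\infty)=0$. Since $M(0)=1$, the function $M$ is the Laplace transform of the probability density $\int e^{-xt}\nu(dx)$. This density is log-convex by the Cauchy--Schwarz inequality. Applying Step~1 $r$ times shows that $f$ is concave--convex.

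For $d=\infty$, truncate $\lambda$. By Lemma~\ref{lem:reg}, the second derivatives of the log-densities converge pointwise. The turning points converge in $[0,\infty]$ along a subsequence, so the property passes to the limit.

\paragraph{Step 3: The role of multiplicity.}
Let $\lambda_1=\lambda_2$ and $R=\sum_{j\ge3}\lambda_jZ_j^2$. The variable $\lambda_1(Z_1^2+Z_2^2)$ is exponential with rate $a_1$. Hence $g(t)=a_1\mE[e^{a_1R};R\le t]$, which is nondecreasing. If $(\log g)''$ were positive somewhere, Step~2 would make $(\log g)'$ eventually exceed a positive constant. This contradicts $\mE e^{\theta Q_0}<\infty$ for all $\theta<a_1$. So $f$ is log-concave. (This half can also be deduced from the theorem of \citet{mukerjee2013}, by exponential tilting and approximation.)

Now let $\lambda_1>\lambda_2$. By Lemma~\ref{lem:tail}, $\psi$ tends to $-a_1$ strictly from below, so it is not nonincreasing. The turning point $t^\star$ is therefore finite. The analytic function $\psi'$ has only isolated zeros, which gives strictness and uniqueness.

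\paragraph{Step 4: The bound \eqref{eq:tstar}.}
The Laplace transform $\hat g$ of $g$ satisfies $-2\hat g'(z)=\hat g(z)\sum_{j\ge1}(z+b_j)^{-1}$. Inverting gives the usual integral equation for an infinitely divisible density, in the form
\begin{equation}\label{eq:sumI}
\sum_{j\ge1}I_j(t)=2t,\qquad I_j(t)=\int_0^te^{-b_js}\,\frac{g(t-s)}{g(t)}\,ds .
\end{equation}
On $(0,t^\star)$ the function $g$ is log-concave, so each $I_j$ is nondecreasing there. By \eqref{eq:sumI}, this forces $I_1'\le2$. Since $I_1=g^{-1}\int_0^tg$, we have $I_1'=1-I_1g'/g$, and hence $-g'/g\le1/I_1$. For $0<s<t<t^\star$, concavity now gives $g(t-s)/g(t)\le e^{s/I_1}$, where we omit the argument $t$ of $I_j$.

Inserting this bound in the definition of $I_1$ gives $I_1\le I_1(e^{t/I_1}-1)$. Together with the definition of $I_j$, we obtain
\begin{equation}\label{eq:Ibounds}
I_1\le\frac t{\log2},\qquad I_j\le I_1,\qquad
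I_j\le\frac{2\eta_j}{1-2\eta_j/I_1}\quad\text{if $j\ge2$ and $I_1>2\eta_j$.}
\end{equation}
The last two bounds imply $I_j\le4\eta_j$ for $j\ge2$: use the first of them if $I_1\le4\eta_j$, and the second otherwise.

Put $m=\sum_{j\ge2}\eta_j\ge\eta_2$, and suppose that $t=3.6m+1.4\eta_2$ is less than $t^\star$. Then \eqref{eq:sumI} gives $I_1\ge2t-4m\ge3.2m+2\eta_2$. Since $\eta_j\le\eta_2$, it follows from \eqref{eq:sumI} and \eqref{eq:Ibounds} that
\[
2t\le I_1+\frac{2m}{1-2\eta_2/I_1}=I_1+2m+\frac{4m\eta_2}{I_1-2\eta_2}.
\]
The right side increases with $I_1$ in this range, because $(I_1-2\eta_2)^2\ge(3.2m)^2>4m\eta_2$. We may thus replace $I_1$ by $t/\log2$. Rearranging gives
\[
t\le\frac{2m}{2-1/\log2}+2\eta_2\log2<3.59\,m+1.39\,\eta_2,
\]
a contradiction. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

We first record a decomposition for the case $\mu_1\ne0$. Let $\mu^\perp=(0,\mu_2,\mu_3,\dots)$ and $p=e^{-\mu_1^2/2}$. With probability $p$, the Poisson count of index $1$ in \eqref{eq:W} is zero. Otherwise $W=E+W'$, where $E$ is exponential with rate $a_1$, $W'\ge0$ is independent of $E$, and $\mP(W'=0)>0$. Let $f_+$ be the density of $Q_0+E$. Then
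\begin{equation}\label{eq:split}
L_\mu=pL_{\mu^\perp}+(1-p)L_+\Lambda,
\qquad L_+=\frac{f_+}f,\qquad\Lambda(t)=\frac{\mE f_+(t-W')}{f_+(t)} .
\end{equation}
The variable $Q_0+E$ is a central quadratic form whose top weight occurs at least three times. So $f_+$ is log-concave by Theorem~\ref{thm:shape}, and $\Lambda$ is positive and nondecreasing. It is smooth by \eqref{eq:split} and Lemma~\ref{lem:reg}. Since $f_+'/f_+=a_1(1/L_+-1)$, the function $L_+$ is nondecreasing as well.

\medskip\noindent(i) If $\lambda_1=\lambda_2$, then $f$ is log-concave, so $f(t-w)/f(t)$ is nondecreasing in $t$ for each $w\ge0$. By \eqref{eq:W}, $L_\mu$ is nondecreasing. If instead $\mu^\perp=0$, the same conclusion follows from \eqref{eq:split}. Being analytic and nonconstant, $L_\mu$ is strictly increasing. By \eqref{eq:roc}, $F_\mu'$ is strictly decreasing. Therefore
\[
J_B(F_\mu)=\int_0^1\omega_B'(u)\{F_\mu'(u)-F_\mu'(u_B)\}\,du>0,
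\]
because both factors change sign from positive to negative at $u_B$. Lemma~\ref{lem:step} completes this part.

\medskip\noindent(ii) Here $m_\mu>m_0$. By Lemma~\ref{lem:tail},
\begin{equation}\label{eq:Ltail}
\frac{L_\mu'(t)}{L_\mu(t)}=-\frac{m_\mu-m_0}{2t^2}+O(t^{-3}),
\end{equation}
which is negative for large $t$. By \eqref{eq:roc}, $F_\mu''>0$ on some interval $(0,\epsilon]$. Lemma~\ref{lem:step} and Lemma~\ref{lem:sign}(b) with $\sigma=1$ give the first claim. Lemma~\ref{lem:reg} and Lemma~\ref{lem:sign}(d) extend it to a neighborhood of $\mu$.

\medskip\noindent(iii) By \eqref{eq:Ltail} applied to $\mu^\perp$, the function $L_{\mu^\perp}$ is bounded at infinity and $L_{\mu^\perp}'=O(t^{-2})$. Also $L_+=a_1g^{-1}\int_0^tg$, so $L_+'=a_1-L_+g'/g$. By Lemma~\ref{lem:tail}, $g'<0$ for large $t$, and then $L_+'\ge a_1$. For large $t$, \eqref{eq:split} thus gives
\[
L_\mu'(t)\ge(1-p)a_1\Lambda(1)-O(t^{-2})>0 .
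\]
Hence $F_\mu''<0$ near $0$, and Lemma~\ref{lem:sign}(b) applies with $\sigma=-1$. \qed

\subsection{Proof of Theorem~\ref{thm:level}}

Since $d=\infty$, we have $f(0+)=0$. So $\log f$ is not convex near $0$, which gives $t^\star>0$ and $\alpha^\star\in(0,1)$. By Lemma~\ref{lem:reg}, we may differentiate \eqref{eq:W} under the expectation. This yields
\begin{equation}\label{eq:Lprime}
L_\mu'(t)=\mE\Bigl[\frac{f(t-W)}{f(t)}\{\psi(t-W)-\psi(t)\};\,W<t\Bigr].
\end{equation}

\medskip\noindent(i) Here $t_\alpha\le t^\star$, so $\psi$ is strictly decreasing on $(0,t_\alpha]$. Since $\mP(0<W<t_\alpha)>0$, \eqref{eq:Lprime} gives $L_\mu'(t_\alpha)>0$. Thus $F_\mu''(\alpha)<0$, and Lemma~\ref{lem:sign}(c) applies.

\medskip
For the other two parts we approximate a pure shift. Fix $w>0$, and let $G_w(u)=\mP(Q_0+w>t_u)$. When $t_u>w$,
\begin{equation}\label{eq:G}
G_w'(u)=\frac{f(t_u-w)}{f(t_u)},\qquad
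G_w''(u)=\frac{f(t_u-w)}{f(t_u)^2}\{\psi(t_u)-\psi(t_u-w)\}.
\end{equation}
In particular, $G_w''(u)>0$ if $t_u-w>t^\star$. Let $\mu^{(i)}$ have $i$th coordinate $\sqrt{w/\lambda_i}$ and all other coordinates zero. The corresponding $W$ has mean $w$ and variance $4\lambda_iw\to0$. Since $f$ has bounded derivatives, $F_{\mu^{(i)}}\to G_w$ locally uniformly on $(0,1)$, together with the first two derivatives.

\medskip\noindent(ii) Take $w=t_\alpha-t_\gamma$. Then $G_w(\alpha)=\gamma$, and $G_w''(\alpha)>0$ because $t_\gamma>t^\star$. For $\mu=\mu^{(i)}$ with $i$ large, $F_\mu''(\alpha)>0$ and $F_\mu(\alpha)$ is as close to $\gamma$ as we wish. Both conditions are open in $\mu$ by Lemma~\ref{lem:reg}. Now apply Lemma~\ref{lem:sign}(c).

\medskip\noindent(iii) By scaling, let $\lambda_1=1$. Put $\epsilon=\mP(Q_0>2w)$. We claim that there are absolute constants $w,\delta>0$ such that $\sum_{j\ge2}\lambda_j\le\delta$ implies
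\begin{equation}\label{eq:three}
t^\star<w,\qquad\epsilon>\frac78,\qquad
G_w'(1/2)-G_w'(1/4)>18\cdot4^9\,\frac{1+G_w'(\epsilon)}{\epsilon}\,(1-\epsilon)^8 .
\end{equation}
Consider first $Q_0=Z_1^2$, for which $G_w'(u)=e^{w/2}(1-w/t_u)^{-1/2}$ when $t_u>w$. As $w\to0$, the left side of the third inequality is asymptotic to $(1/t_{1/2}-1/t_{1/4})w/2$, a positive multiple of $w$. The right side is $O(w^4)$, because $G_w'(\epsilon)=\sqrt2e^{w/2}$ and $1-\epsilon=O(\sqrt w)$. Fix $w$ so that the second and third inequalities hold. By Lemma~\ref{lem:reg}, they persist when $\sum_{j\ge2}\lambda_j$ is small enough. For small enough $\delta$, the first inequality follows from \eqref{eq:tstar}. This proves the claim.

By \eqref{eq:G} and $t^\star<w$, we have $G_w''>0$ on $(0,\epsilon]$. Let $\alpha\le0.1$ and $B\ge1/\alpha-1$, and put $l=B+2-k$. Since $k\le(B+1)/5$ and $B+1\ge10$, we have $u_B\le1/5$, $k\le l$ and $l\ge9$. As $4(1-\epsilon)<1/2$, it follows that
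\[
(B+2)\,\frac{\omega_B(\epsilon)}{\omega_B(1/2)}\le2l\,\{4(1-\epsilon)\}^l\le18\,\{4(1-\epsilon)\}^9 .
\]
By \eqref{eq:three} and Lemma~\ref{lem:sign}(a) with $x=1/4$ and $y=1/2$, we get $J_B(G_w)<0$ for all these $B$. Lemma~\ref{lem:sign}(d) transfers this to $F_{\mu^{(i)}}$ for large $i$. A second application transfers it to a neighborhood of $\mu^{(i)}$. \qed

\subsection{Proofs of Propositions~\ref{prop:limit} and~\ref{prop:clip} and Corollary~\ref{cor:finite}}

\begin{proof}[Proof of Proposition~\ref{prop:limit}]
(i) We work first under the null. The vectors $\chi_i=\chi(Y_i)-\bar\chi$ sum to zero, so $\bar\phi$ may be replaced by $\mE\phi$ in \eqref{eq:T}. Condition on the $Y_i$ and on two independent permutations $\pi,\pi'$. The pair $(S_n^\pi,S_n^{\pi'})$ is then a sum of independent centered terms. Each component has covariance $C_X\otimes\hat C_Y$, and the cross-covariance is $C_X\otimes D_n$, where
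\[
D_n=\frac1n\sum_i\chi_{\pi(i)}\otimes\chi_{\pi'(i)},\qquad
\mE\bigl(\|D_n\|_{\mathrm{HS}}^2\mid Y_1,\dots,Y_n\bigr)=\frac{(\mathrm{tr}\,\hat C_Y)^2}{n-1}.
\]
In probability, $\hat C_Y\to C_Y$ in trace norm, $D_n\to0$ and $\max_i\|\chi_i\|/\sqrt n\to0$. The Lindeberg--Feller theorem therefore applies to each finite-dimensional projection. Outside the range of a finite-rank projection $\Pi$, the conditional second moment of each component tends to $\mathrm{tr}\{(\mathrm{Id}-\Pi)C\}$, which can be made arbitrarily small. Hence $(S_n^\pi,S_n^{\pi'})$ converges to two independent $N(0,C)$ vectors, whose squared norms have the law of $Q_0$.

Hoeffding's criterion \citep[Theorem~15.2.3]{lehmann2005} states that convergence of two independently permuted statistics to independent copies of a law implies convergence in probability of the permutation distribution to that law. By contiguity, this convergence also holds under the alternative.

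Finally, under the null, $S_n=n^{-1/2}\sum_i\{\phi(X_i)-\mE\phi\}\otimes\{\chi(Y_i)-\mE\chi\}+o_P(1)$. By the Hilbert-space central limit theorem and Le Cam's third lemma, $S_n$ converges under the alternative to $N(\sum_j\sqrt{\lambda_j}\mu_jv_j,C)$. The squared norm of this vector has the law of $Q_\mu$.

(ii) Let $V_0,\dots,V_B$ be independent uniform variables. Let $\tilde R$ be $R_B^>$ plus the number of tied permutations $i$ with $V_i<V_0$. That number is conditionally uniform on $\{0,\dots,R_B^=\}$, so $\tilde R+U$ has the law of $(B+1)p_B^{\mathrm{rand}}$. Given $(\calX,V_0)$, we have $\tilde R\sim\Bin(B,\tilde q)$, where
\[
\tilde q=\mP(T(\calX^\pi)>T(\calX)\mid\calX)+V_0\,\mP(T(\calX^\pi)=T(\calX)\mid\calX).
\]
Thus $\Pow_n^{\mathrm{rand}}(B)=\mE\rho_B(\tilde q)$. Similarly, $\Pow_n(B)=\mE\rho_B(q)$ for aligned $B$, and $\Pow_n(\infty)=\mP(q\le\alpha)$.

The law of $Q_0$ is continuous, so the convergence of the permutation distribution in Assumption~\ref{ass} is uniform in $t$. Hence both $q$ and $\tilde q$ converge in law to $F_\mu$. Since $F_\mu$ is continuous, their distribution functions converge uniformly. Each $\rho_B$ is monotone with values in $[0,1]$, so the error in power is at most the uniform distance between these distribution functions.
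\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:clip}]
Write $T^\flat=\langle S_n,\hat AS_n\rangle$, where $\hat A=\mathrm{Id}-(1-\hat\lambda_2/\hat\lambda_1)\,\hat v_1\otimes\hat v_1$ is invariant under permutations. In probability, $\hat C\to C$ in operator norm under the null, and also under the alternative by contiguity. If $\lambda_1=\lambda_2$, then $1-\hat\lambda_2/\hat\lambda_1\to0$. If $\lambda_1>\lambda_2$, the top eigenprojection converges. In both cases $\hat A\to\mathrm{Id}-(1-\lambda_2/\lambda_1)\,v_1\otimes v_1$ in norm. The preceding proof and Slutsky's lemma give Assumption~\ref{ass} with the stated weights. Theorem~\ref{thm:main}(i) gives the rest.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:finite}]
Part (i) follows from Theorem~\ref{thm:main}(i) and Proposition~\ref{prop:limit}(ii); if $\mu=0$, then $\Pow(B)=\alpha$ for all $B$.

For (ii), the inequalities among $B_1,\dots,B_K$ follow from Proposition~\ref{prop:limit}(ii). For $B_k\le B<B_{k+1}$ we have $\Pow_n(B)=\mP(\Bin(B,q)\le k-1)$, which is nonincreasing in $B$. In the supremum it therefore suffices to consider $B_K+1$, the budgets $B_k$ with $k>K$, and $\infty$. For the last two, the powers converge uniformly to limits that are at most $\Pow(B_{K+1})<\Pow(B_K)$. For the first, conditioning on the extra draw as in \citet[Proposition~1]{cha2026} gives
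\[
\Pow_n(B_K)-\Pow_n(B_K+1)\longrightarrow\int_0^1u\,\mP(\Bin(B_K,u)=K-1)\,dF_\mu(u)>0 .
\]
This completes the proof.
\end{proof}

\end{document}
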